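# Close is not enough: Minimax limits on predicting new variant counts across similar populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of new total and shared variants in the Poisson–Bernoulli model with several populations. We assume that every variant's frequency has coefficient of variation at most η across populations, and that the expected number of variants obeys a growth bound. For fixed pilot proportions and fixed follow-up ratios, we identify the exponent of the minimax risk with an extremal quantity of several complex variables. The parametric rate is attainable exactly under an explicit quadratic constraint on the follow-up sizes. As η → 0, this constraint does not relax to the one for identical populations. We also find the exact first-order asymptotics, as η → 0, of the exponent lost to heterogeneity.

## 1 Introduction

A pilot sequencing study can indicate how many new variants a follow-up is likely to uncover. When the pilot covers related populations, one hopes that samples from one population will sharpen predictions for another. *Double trouble* [Anonymous, n.d.; longer version, Shen et al., 2024] proposes a Bayesian nonparametric predictor for this purpose. Its experiments show that pooling two populations goes wrong when the follow-up has a different composition from the pilot, and that a six-parameter prior does much better. We ask how well any predictor can do when the populations are known to be similar but no parametric form is given.

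Specifically, we keep the sampling model of that paper and let the rate measure be unknown. We require only a growth bound and that each variant's frequencies agree across populations up to relative spread η. At η = 0 the populations are identical and pooling loses nothing. We find that small positive η behaves quite differently.

**Related work.** For one population, the estimator of Good and Toulmin [1956] has the parametric rate when the follow-up is no larger than the pilot. Smoothing gives consistency for logarithmically larger follow-ups [Orlitsky et al., 2016], and regular variation allows much larger ones [Favaro and Naulet, 2023]. For a pilot of size $n$ and a follow-up of size $tn$ with $t>1$, Polyanskiy and Wu [2019] show that the minimax squared error is $n^{2-2/(1+t)}$ up to logarithms. Eriksson [2026] sharpens the logarithms. We build on their combination of convex duality and complex analysis, which goes back to Moitra and Saks [2013] and Polyanskiy et al. [2017].

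The closest work on several populations is Raghunathan et al. [2017], who introduce the multi-population Good–Toulmin estimator that we use. They assume no relation between the populations. Their guarantee is governed by the largest follow-up ratio, and their lower bound is inherited from one population. Eden et al. [2021] use Chebyshev polynomials to exploit frequencies known up to a constant factor. They estimate support size, and their approximate frequencies come from an oracle.

**Our contribution.** For fixed design ratios and fixed η, we determine the minimax exponent for total and for shared variants (Theorem 1). Under power-law growth, the hard instances differ from the prior of *Double trouble*, restricted to similar frequencies, by a factor $1+o(1)$. We then find exactly which designs admit the parametric rate (Theorem 2). For a follow-up drawn from one population, the limit on its size tends, as η → 0, to the *geometric mean* of that population's pilot size and the total pilot size. For identical populations the limit is the total pilot size. Finally, we compute the loss in the exponent as η → 0, with exact constants (Theorem 3). Depending on the design, it is zero, logarithmic in η, or a fractional power of η.

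## 2 Setup and our results

**Setup.** There are $d$ populations; *Double trouble* has $d=2$. The frequency vectors $\theta\in[0,1]^d\setminus\{0\}$ of the variants form a Poisson point process with rate measure $\nu$. A sample from population $i$ carries a variant with probability $\theta_i$, independently across samples and variants. Variant labels carry no information about $\nu$.

The pilot has $N_i=p_in$ samples from population $i$, where $p_i>0$ and $\sum_ip_i=1$. The follow-up has $M_i=t_iN_i$ samples, where $t\in[0,\infty)^d\setminus\{0\}$. We fix $p$ and $t$, and let $n\to\infty$ through values that make these sizes integers. Put
$$\bar t=\sum_ip_it_i,\qquad \delta^2=\sum_ip_i(t_i-\bar t)^2 .$$
So $\bar t$ is the overall follow-up ratio, and $\delta=0$ exactly when the two studies have the same composition.

Among the variants absent from the pilot, let $U$ count those that appear in the follow-up. Let $S$ count those that appear in the follow-up of every population. Statements about $S$ assume that all $t_i>0$.

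**Our class of rate measures.** Write $\bar\theta=\sum_ip_i\theta_i$. Fix $W>0$, $\beta\in(0,1]$ and $0<\eta<\min_i\sqrt{p_i/(1-p_i)}$. Let $\mathcal N$ be the class of all $\nu$ such that
$$\sum_ip_i(\theta_i-\bar\theta)^2\le\eta^2\bar\theta^2\quad\text{for $\nu$-almost every }\theta,\tag{1}$$
$$\int\min(1,r\bar\theta)\,\nu(d\theta)\le Wr^\beta\quad\text{for all }r\ge1.\tag{2}$$
For two equal pilots, (1) reads $|\theta_1-\theta_2|\le\eta(\theta_1+\theta_2)$, so every finite bound on the frequency ratio is covered. By (2), the pilot shows $O(m)$ variants on average, where
$$m=n^\beta .$$
For $\beta=1$, condition (2) only bounds the expected number of variants per sample.

The minimax risk is $\mathcal R_n(U)=\inf_{\hat U}\sup_{\nu\in\mathcal N}\mathbb E_\nu(\hat U-U)^2$, where $\hat U$ ranges over all functions of the pilot. We define $\mathcal R_n(S)$ likewise. The *parametric rate* is $m$, the order of the worst-case error when $\nu$ is known.

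For $\beta<1$, one member of $\mathcal N$ is the near-conjugate prior of *Double trouble*, restricted to (1):
$$\nu_0(d\theta)=\gamma\Big(\sum_i\theta_i\Big)^{-\alpha}\prod_i\theta_i^{\sigma_i-1}(1-\theta_i)^{c_i-1}\,\mathbf 1\{\theta\text{ satisfies (1)}\}\,d\theta .\tag{3}$$
Here $\sigma_i,c_i>0$ and $\alpha=\beta+\sum_i\sigma_i$. Its density near the origin has order $\bar\theta^{-d-\beta}$, so we can and do take $\gamma$ small enough that $2\nu_0\in\mathcal N$.

**The minimax exponent.** Condition (1) says that the vector $(p_i\theta_i/\bar\theta)_i$ lies in
$$Q=\Big\{q\in\mathbb R^d:\ \sum_iq_i=1,\ \sum_i(q_i-p_i)^2/p_i\le\eta^2\Big\},$$
a compact convex subset of the open simplex. Define convex domains $K\subset T\subset\mathbb C^d$ by
$$K=\Big\{z:\sum_iq_i|z_i|^2<1\ \ \forall q\in Q\Big\},\qquad T=\{z:\operatorname{Re}\,q\cdot z<1\ \ \forall q\in Q\}.$$
The generating function of the pilot counts can be estimated well on $K$ and is controlled a priori on $T$. Prediction requires its value at $-t$.

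Let $\omega(t)$ be the largest $\omega\in[0,1]$ such that
$$|F(-t)|\le\|F\|_K^{\omega}\,\|F\|_T^{1-\omega}\tag{4}$$
for every bounded holomorphic $F$ on $T$, where the norms are suprema. For $A\subseteq\{1,\dots,d\}$, let $t_A$ equal $t$ on $A$ and $0$ elsewhere. Put $\omega_S(t)=\min_A\omega(t_A)$.

**Theorem 1 (Minimax exponent).** *In the setting above:*

*(i) $m^{2-\omega(t)-o(1)}\le\mathcal R_n(U)\le Cm^{2-\omega(t)}$.*

*(ii) Suppose $\beta<1$ and $\omega(t)<\omega'<1$. For large $n$ there are $\nu_n\in\mathcal N$ with $d\nu_n/d\nu_0\to1$ uniformly, such that the total variation distance between the pilot laws under $\nu_n$ and $\nu_0$ tends to $0$, and*
$$|\mathbb E_{\nu_n}U-\mathbb E_{\nu_0}U|\ge m^{1-\omega'/2}.$$

*Both parts hold for $S$, with $\omega_S$ in place of $\omega$.*

The proof is in Appendices S1–S3. The remaining results evaluate $\omega$.

**Proposition 1 (Bounds at every η).**
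$$\min\Big\{1,\ \min_{q\in Q}\frac{2\sum_iq_i(1+t_i)}{\sum_iq_i(1+t_i)^2}\Big\}\le\omega(t)\le\min\Big\{1,\frac2{1+\bar t+\eta\delta}\Big\}.$$

When $\delta=0$, both sides equal the *pooled exponent*
$$\bar\omega=\min\{1,\,2/(1+\bar t)\}.$$
In particular, the case $d=1$ recovers the exponent of Polyanskiy and Wu [2019]. Predicting $U$ for identical populations ($\eta=0$) is this one-population problem with ratio $\bar t$.

**When the parametric rate is attainable.** Let
$$V=\max_{q\in Q}\sum_iq_it_i^2=\sum_ip_it_i^2+\eta\Big[\sum_ip_it_i^4-\Big(\sum_ip_it_i^2\Big)^2\Big]^{1/2}.$$

**Theorem 2 (Parametric region).** *If $V\le1$, then $\mathcal R_n(U)\asymp m$. If $V>1$, then $\mathcal R_n(U)\ge m^{1+c}$ for some $c>0$ and all large $n$. The same holds for $S$.*

Identical populations allow the parametric rate for $U$ whenever $\sum_iM_i\le\sum_iN_i$. Any fixed $\eta>0$, however small, forces the stronger condition
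$$\sum_iM_i^2/N_i\le\sum_iN_i .$$
For a follow-up drawn only from population 1, the exact condition for $U$ is
$$M_1\le\sqrt{N_1n}\,\Big(1+\eta\sqrt{(1-p_1)/p_1}\Big)^{-1/2}.$$
Appendix S4 proves Proposition 1 and Theorem 2.

**The price of slight heterogeneity.** Let $\Delta=\bar\omega-\omega(t)\ge0$. By Theorem 1, heterogeneity multiplies the minimax risk for $U$ by $m^{\Delta+o(1)}$.

**Theorem 3 (Loss in the exponent).** *Fix $p$ and $t$ with $\delta>0$. Let $\eta\to0$ and write $\Lambda=\log(1/\eta)$.*

*(a) If $\bar t<1$, then* $\displaystyle\Lambda\Delta\to\frac12\log\max\Big\{1,\frac{\delta^2}{1-\bar t^2}\Big\}$.

*(b) If $\bar t=1$, then* $\displaystyle\Delta\sim\frac{\log\Lambda}{2\Lambda}$.

*(c) If $\bar t>1$, then*
$$\Delta\sim\frac{\bar t}{2(1+\bar t)}\left[\frac{2\delta\,\Gamma\big(\frac{\bar t}{1+\bar t}\big)}{(1+\bar t)\,\Gamma\big(\frac1{1+\bar t}\big)}\right]^{1+1/\bar t}\eta^{\,1-1/\bar t}.$$

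*The same asymptotics hold for $\bar\omega-\omega_S(t)$.*

The proof is in Appendix S5.

## 3 Two-population examples

**Changing the composition.** Take two pilots of size $N$ and a follow-up from population 1 alone. This is the first stage of the main experiment in *Double trouble*. Here $\bar t=\delta=M_1/(2N)$.

| $M_1/N$ | $\bar\omega$ | Loss $\Delta$ as $\eta\to0$ |
|---|---|---|
| fixed, below $\sqrt2$ | $1$ | eventually $0$ |
| $1.8$ | $1$ | $\sim\log(81/19)/(2\Lambda)$ |
| $2$ | $1$ | $\sim(\log\Lambda)/(2\Lambda)$ |
| $4$ | $2/3$ | $\sim c\sqrt\eta$, with $c\approx0.18$ |

**Comparisons.** Without (1), the rate measure could sit on one coordinate axis. The exponent for $U$ would then be at most $2/(1+\max_it_i)$. When $\delta>0$ and $\bar t>1$, Proposition 1 places $\omega(t)$ strictly between this value and $\bar\omega$. So for these designs, similarity gives a polynomial gain, but a polynomially smaller one than identity does.

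**Credible intervals.** With fixed hyperparameters, the predictive distributions of *Double trouble* are Poisson, and their intervals have length of order $\sqrt m$. Suppose $V>1$ and $\beta<1$. By Theorem 1(ii), any interval of length $O(\sqrt m)$ with 95% coverage under $\nu_0$ has coverage at most $5\%+o(1)$ under $\nu_n$. This remains true if we add back to both measures the part of the prior removed in (3), since that part contributes a common independent term.

**Discussion.** Our limits are taken first in $n$ and then in η. We do not determine subpolynomial factors in the risk, and we have no general closed form for $\omega$ at fixed η. When $V>1$, our predictor depends on η and is obtained by duality. Condition (1) excludes variants with frequency zero in some population. When $V\le1$, such variants affect neither $S$ nor its predictor in Appendix S4, so Theorem 2 for $S$ is unchanged if they are allowed.

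## References

Anonymous. Double trouble: Predicting new variant counts across two heterogeneous populations. Short conference submission, n.d.

T. Eden, P. Indyk, S. Narayanan, R. Rubinfeld, S. Silwal, and T. Wagner. Learning-based support estimation in sublinear time. *ICLR*, 2021.

E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

S. Favaro and Z. Naulet. Near-optimal estimation of the unseen under regularly varying tail populations. *Bernoulli*, 29(4), 2023.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113(47):13283–13288, 2016.

E. A. Poletsky. Holomorphic currents. *Indiana University Mathematics Journal*, 42:85–144, 1993.

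Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

A. Raghunathan, G. Valiant, and J. Zou. Estimating the unseen from multiple populations. *ICML*, 2017.

Y. Shen, L. Masoero, J. G. Schraiber, and T. Broderick. Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154, 2024.

E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

# Appendix

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or $\nu$. In Appendix S5 they do not depend on η.

## S1 Poisson structure

For a variant, put $\lambda_i=N_i\theta_i$ and $x=\sum_i\lambda_i=n\bar\theta$. Condition (1) says that $\lambda$ lies in the closed convex cone $\mathcal C=\{xq:x\ge0,\ q\in Q\}$. Condition (2) gives $\int\bar\theta\,d\nu\le W$ and $\int\min(1,x)\,d\nu\le Wm$.

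For $k\in\mathbb Z_{\ge0}^d\setminus\{0\}$, let $Y_k$ count the variants with pilot count vector $k$. By Poisson marking, the $Y_k$ are independent Poisson variables, and they are sufficient for $\nu$. Each of $U$ and $S$ is Poisson with mean $O(m)$ and is independent of the pilot. The prediction risk is therefore the variance of the target plus the risk of estimating its mean.

The measure with mass $Wm$ at $(1/n,\dots,1/n)$ lies in $\mathcal N$ and gives both targets variance of order $m$. Hence
$$\mathcal R_n(U)\ge cm,\qquad\mathcal R_n(S)\ge cm.\tag{S1}$$

Define $f_\lambda(z)=e^{\lambda\cdot z-x}-e^{-x}$ and $\Phi(z)=\int f_\lambda(z)\,d\nu$. On $\overline T$ we have $\operatorname{Re}(\lambda\cdot z-x)\le0$, so
$$|f_\lambda(z)|\le C\min(1,x)(1+|z|).\tag{S2}$$
For $L\ge1$, we have $0\le e^{-L\theta_i}-(1-\theta_i)^L\le L\theta_i^2e^{-L\theta_i}\le\theta_i$. Consequently, uniformly over $\mathcal N$,
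$$\mathbb EU=-\Phi(-t)+O(1),\qquad\mathbb ES=\sum_A(-1)^{|A|}\Phi(-t_A)+O(1).\tag{S3}$$

Finally, fix linearly independent $q^{(1)},\dots,q^{(d)}\in Q$ and set $P(z)=\prod_l(2-q^{(l)}\cdot z)$. On $\overline T$ each factor has real part at least $1$, so $|P(z)|\ge c(1+|z|)$.

## S2 Upper bound in Theorem 1

Let $Y(z)=\sum_{k\ne0}Y_kz^k$.

**Lemma S1.** *For $z\in\overline K$, we have $\mathbb E|Y(z)-\Phi(z)|^2\le Cm$.*

*Proof.* Let $X$ be the pilot count vector of a variant with frequencies $\theta$. Then
$$\mathbb E|z^X|^2=\prod_i\big(1+\theta_i(|z_i|^2-1)\big)^{N_i}\le\exp\Big(\sum_i\lambda_i(|z_i|^2-1)\Big)\le1.$$
Therefore
$$\operatorname{Var}Y(z)=\int\big[\mathbb E|z^X|^2-\mathbb P(X=0)\big]d\nu\le\int\mathbb P(X\ne0)\,d\nu\le Wm.$$

For the bias, put $s=\mathbf 1-z$ and $D=\sum_i\lambda_i|s_i|^2$. Since $z\in\overline K$, we have $D\le2\operatorname{Re}\lambda\cdot s$. If $\bar\theta$ is below a small constant, then
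$$\mathbb Ez^X=\prod_i(1-\theta_is_i)^{N_i}=e^{-\lambda\cdot s+r},\qquad|r|\le C\bar\theta D\le D/4.$$
So $|\mathbb Ez^X-e^{-\lambda\cdot s}|\le C\bar\theta De^{-D/4}\le C\bar\theta$. For larger $\bar\theta$ the last bound also holds, because both terms have modulus at most $1$. Apply it at $z$ and at $0$, and integrate. The bias is $O(1)$. □

Fix $z^\circ=-t_A$, and put $\omega=\omega(t_A)$ and $\epsilon=m^{-1/2}$. By (4) and the weighted arithmetic–geometric mean inequality,
$$|F(z^\circ)|\le\epsilon^{\omega-1}\|F\|_K+\epsilon^\omega\|F\|_T .$$
Consider the functions that are holomorphic on $T$ and bounded and continuous on $\overline T$. Embed them diagonally in $C(\overline K)\oplus H^\infty(T)$. The Hahn–Banach and Riesz theorems give a complex measure $\rho$ on $\overline K$ such that, for all these functions,
$$\|\rho\|\le\epsilon^{\omega-1},\qquad\Big|F(z^\circ)-\int F\,d\rho\Big|\le\epsilon^\omega\|F\|_T .$$
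Apply this to $F=f_\lambda/P$, whose norm is at most $C\min(1,x)$ by (S2). Integrating against $\nu$ gives
$$\Big|\Phi(z^\circ)-P(z^\circ)\int\frac{\Phi}{P}\,d\rho\Big|\le C\epsilon^\omega m .$$
Estimate $\Phi(z^\circ)$ by the real part of $P(z^\circ)\int(Y/P)\,d\rho$. By Lemma S1 and Minkowski's inequality, the $L^2$ error is at most
$$C\epsilon^{\omega-1}\sqrt m+C\epsilon^\omega m\le Cm^{1-\omega/2}.$$
Substituting these estimates in (S3) proves both upper bounds. □

## S3 Lower bound in Theorem 1

We first prove part (ii). For $U$, let $z^\circ=-t$. For $S$, let $z^\circ=-t_A$, where $A$ attains $\omega_S$. Write $\omega$ for the corresponding exponent, and fix $\omega''\in(\omega,\omega')$. Since $\omega<1$, we have $z^\circ\neq0$.

**Step 1: A function that is small on $K$.** By the definition of $\omega$, some $F$ has $\|F\|_T=1$ and $|F(z^\circ)|>\kappa^{\omega''}$, where $\kappa=\|F\|_K\in(0,1)$. Replace $F$ by $F(\cdot/R)$ with $R>1$ close to $1$. Then $|F|\le1$ on $RT$ and $|F|\le\kappa$ on $RK$, and still $|F(z^\circ)|\ge\kappa^{\omega''}$.

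Choose a polynomial $\Pi$ of degree at most $d$ with $\Pi(z^\circ)=1$ and $\Pi(0)=0$. For $S$, use multilinear interpolation to make it vanish at every $-t_B$ with $B\ne A$. Put
$$G(z)=\frac{F(z)^j\,\Pi(z)}{P(z/R)^{d+2}},\qquad j=\Big\lceil\frac{\log m}{2\log(1/\kappa)}\Big\rceil,$$
and multiply by a unimodular constant to make $G(z^\circ)$ positive. Then
$$\|G\|_{RK}\le Cm^{-1/2},\qquad G(z^\circ)\ge cm^{-\omega''/2}.\tag{S4}$$
Also $|G(\xi+iy)|\le C\prod_l\big(1+(q^{(l)}\cdot y)^2\big)^{-1}$, uniformly over real $\xi\in RT$.

**Step 2: From the function to a measure.** We use the Paley–Wiener argument for tubes [Stein and Weiss, 1971, Ch. III]. Put
$$h(\lambda)=(2\pi)^{-d}\int_{\mathbb R^d}G(\xi+iy)\,e^{-\lambda\cdot(\xi+iy)}\,dy .$$
By Cauchy's theorem in the coordinates $q^{(l)}\cdot z$, this does not depend on the real point $\xi\in RT$. It satisfies $|h(\lambda)|\le Ce^{-\lambda\cdot\xi}$.

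If $\lambda\notin\mathcal C$, some $\xi$ has $\lambda\cdot\xi>0$ and $q\cdot\xi\le0$ for all $q\in Q$. Scaling $\xi$ to infinity shows that $h(\lambda)=0$. If $\lambda\in\mathcal C$, take $\xi=R'\mathbf 1$ with $1<R'<R$. It follows that $g=e^x\operatorname{Re}h$ is supported on $\mathcal C$ and satisfies $|g|\le Ce^{-cx}$.

Fourier inversion gives $G(z)=\int e^{\lambda\cdot z}h(\lambda)\,d\lambda$ on $RT$. Since $G(0)=0$, we get $\int f_\lambda(z)g\,d\lambda=\operatorname{Re}G(z)$ for real $z\in T$. Moreover,
$$g_k:=\int\operatorname{Poi}(k;\lambda)\,g(\lambda)\,d\lambda,\qquad\operatorname{Poi}(k;\lambda)=e^{-x}\lambda^k/k!,$$
is the real part of the $k$th Taylor coefficient of $G$ at $0$.

Let $x_n=\log^2n$. In the coordinates $\lambda$, the measure $\nu_0$ has density of order $mx^{-d-\beta}$ on $\mathcal C\cap\{x\le x_n\}$. Define
$$\nu_n=\nu_0+\frac m{\log n}\,g(\lambda)\,\mathbf 1\{x\le x_n\}\,d\lambda .$$
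Then $|d\nu_n/d\nu_0-1|\le C/\log n$, so $\nu_n\in\mathcal N$ for large $n$. By (S3) and the choice of $\Pi$, the two means of the target differ in absolute value by
$$\frac m{\log n}\big(G(z^\circ)+O(e^{-cx_n})\big)+O(1).$$
By (S4), this exceeds $m^{1-\omega'/2}$ for large $n$.

**Step 3: The pilots are indistinguishable.** Variants with $x>x_n$ add an independent term to $(Y_k)$, with the same law under both measures. We may discard them when bounding total variation.

For the remaining variants, replace binomial counts by Poisson counts. Le Cam's inequality says that $\mathrm{Bin}(N,\theta)$ and $\mathrm{Poi}(N\theta)$ are within $N\theta^2$ in total variation. The replacement therefore changes the law of $(Y_k)$ by at most
$$C\int_{x\le x_n}\frac{x^2}{n}\,d\nu_0\le\frac{Cx_n^2m}{n}=o(1),$$
where we used $\beta<1$.

Let $a_k$ and $b_k$ be the resulting means of $Y_k$ under $\nu_0$ and $\nu_n$. The squared total variation distance between the two Poisson vectors is at most $\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$. We show that this sum tends to $0$.

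Write $|k|=\sum_ik_i$ and $k_n=\log^{3/2}n$. The terms with $|k|>k_n$ contribute at most
$$\sum_{|k|>k_n}|a_k-b_k|\le m\int\mathbb P(\mathrm{Poi}(x)>k_n)\,|g|\,d\lambda\le Cme^{-ck_n}=o(1).$$

Now fix $k$ with $1\le|k|\le k_n$. Let $q^*$ maximize $\sum_ik_i\log q_i$ over $Q$, and put $r_i=\sqrt{k_i/(|k|q_i^*)}$. First-order optimality gives $\sum_iq_ir_i^2\le1$ for all $q\in Q$. So the closed polydisc with radii $r$ lies in $\overline K$. Cauchy's estimate and (S4) give, with $0^0=1$,
$$|g_k|\le Cm^{-1/2}R^{-|k|}r^{-k}.\tag{S5}$$

To bound $a_k$ from below, factor $\operatorname{Poi}(k;xq)=\operatorname{Poi}(|k|;x)\operatorname{Mult}(k;q)$, where the second factor is the multinomial probability. Integrate only over
$$x\in[|k|,|k|+1],\qquad q\in\Big(1-\frac1{2|k|}\Big)q^*+\frac1{2|k|}Q .$$
This region has $\nu_0$-mass at least $cm|k|^{-C}$. On it, $\operatorname{Poi}(|k|;x)\ge c|k|^{-1/2}$ and $\operatorname{Mult}(k;q)\ge\frac12\operatorname{Mult}(k;q^*)$. Also
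$$r^{2k}\operatorname{Mult}(k;q^*)=\operatorname{Mult}(k;k/|k|)\ge(|k|+1)^{-d},$$
because $k$ is a mode of the latter law. Hence
$$a_k\ge cm|k|^{-C}r^{-2k}.\tag{S6}$$

We have $b_k-a_k=(m/\log n)\big(g_k+O(e^{-cx_n})\big)$ and $r^{2k}\le e^{Ck_n}$. Combining (S5) and (S6),
$$\sum_{1\le|k|\le k_n}\frac{(a_k-b_k)^2}{a_k}\le\frac C{\log^2n}\sum_k|k|^CR^{-2|k|}+Cm\,k_n^C\,e^{Ck_n-cx_n}\longrightarrow0 .$$
This proves part (ii).

**Step 4: The risk bound.** If $\omega=1$, use (S1). If $\omega<1$ and $\beta<1$, Le Cam's two-point method and part (ii) give risk at least $cm^{2-\omega'}$ for every $\omega'\in(\omega,1)$. The class with $\beta=1$ contains every class with $\beta<1$, so that case follows by letting $\beta\uparrow1$. □

## S4 Proofs of Proposition 1 and Theorem 2

We use the three-lines theorem in the following form. Suppose $f$ is holomorphic on $0<\operatorname{Re}\tau<1$ with $|f|\le A_0$, and $\limsup|f|\le A_1$ at every point of the right edge. Then $|f(\tau)|\le A_0^{1-\operatorname{Re}\tau}A_1^{\operatorname{Re}\tau}$.

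*Proof of Proposition 1.* For $q\in Q$, take $F(z)=\exp(-2/(1-q\cdot z))$. Then $\|F\|_T\le1$. On $K$ we have $|q\cdot z|<1$, so $\|F\|_K\le e^{-2}$. Hence $\omega(t)\le2/(1+q\cdot t)$. The upper bound follows because $\max_Qq\cdot t=\bar t+\eta\delta$.

The curve $z(\tau)=\mathbf 1-(\mathbf 1+t)/\tau$ lies in $T$ for $\operatorname{Re}\tau>0$, and $z(1)=-t$. It lies in $K$ as soon as
$$\operatorname{Re}\tau>\max_{q\in Q}\frac{\sum_iq_i(1+t_i)^2}{2\sum_iq_i(1+t_i)} .$$
Applying the three-lines theorem to $F\circ z$ on a rescaled strip gives the lower bound. □

*Proof of Theorem 2.* If $V\le1$, every $-t_A$ lies in $\overline K$. By Lemma S1 and (S3), the predictors
$$\hat U=-Y(-t),\qquad\hat S=\sum_A(-1)^{|A|}Y(-t_A)=(-1)^d\sum_{k_1,\dots,k_d\ge1}(-t)^kY_k$$
have risk $O(m)$. The first is the estimator of Raghunathan et al. [2017]. The matching lower bound is (S1).

If $V>1$, let $q$ attain $V$. For $s>0$, put
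$$F(z)=\frac{-V^{-1/2}\sum_iq_it_iz_i}{\prod_l\big(1+s(1-q^{(l)}\cdot z)\big)} .$$
This function is bounded on $T$, and $\|F\|_K\le1$ by Cauchy–Schwarz. As $s\to0$, we have $F(-t)\to\sqrt V>1$. So $\omega_S(t)\le\omega(t)<1$, and Theorem 1 applies. □

## S5 Proof of Theorem 3

We bound $\omega$ from above with test functions. We bound it from below with holomorphic curves through $-t$, in the spirit of Poletsky [1993].

### S5.1 Coordinates

Let $v=(t-\bar t\mathbf 1)/\delta$, so that $p\cdot v=0$ and $\sum_ip_iv_i^2=1$. For $z\in\mathbb C^d$ and $w\in[-\eta,\eta]$, put
$$\mu=p\cdot z,\qquad\zeta=\sum_ip_iv_iz_i,\qquad u_w=1-\mu-w\zeta .$$
At $z=-t$ these equal $-\bar t$, $-\delta$ and $1+\bar t+w\delta$. We use repeatedly that $q_i/p_i=1+O(\eta)$ on $Q$, and that $1-|1-u|^2=|u|^2(\operatorname{Re}(2/u)-1)$.

*Necessary conditions for membership.* The vector $q_i=p_i(1+wv_i)$ lies in $Q$ and has $1-q\cdot z=u_w$. So $\operatorname{Re}u_w>0$ on $T$. On $K$, Bessel's inequality gives $|\mu|^2+|\zeta|^2<1$. Also $|\zeta|^2\le\sum_ip_i|z_i-q\cdot z|^2$, and on $K$ this is less than $(1+C\eta)(1-|q\cdot z|^2)$. That is,
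$$|\zeta|^2<(1+C\eta)\,|u_w|^2\big(\operatorname{Re}(2/u_w)-1\big)\quad\text{on }K.\tag{S7}$$

*Sufficient conditions in the plane $z=\mu\mathbf 1+\zeta v$.* For $q\in Q$, the number $w=q\cdot v$ lies in $[-\eta,\eta]$. In this plane,
$$q\cdot z=1-u_w,\qquad\sum_iq_i|z_i|^2=|1-u_w|^2+|\zeta|^2\sum_iq_i(v_i-w)^2 .$$
So a point of the plane lies in $T$ if $\operatorname{Re}u_{\pm\eta}>0$. It lies in $K$ if
$$\operatorname{Re}(2/u_w)-1>(1+C\eta)\,|\zeta/u_w|^2\quad\text{for all }|w|\le\eta.\tag{S8}$$

### S5.2 The case $\bar t<1$

In the plane, fix $\mu=-\bar t$. The point lies in $T$ for $|\zeta|<R_1=(1+\bar t)/\eta$. It lies in $K$ for $|\zeta|\le R_0=\sqrt{1-\bar t^2}-C\eta$. Hadamard's three-circles theorem gives
$$\Delta\le\frac{\log\max(1,\delta/R_0)}{\log(R_1/R_0)},$$
which is the upper bound in (a).

For the lower bound, suppose $\delta^2>1-\bar t^2$. On $K$,
$$\Big|\frac{\zeta}{1+\bar t\mu}\Big|^2\le\frac{1-|\mu|^2}{|1+\bar t\mu|^2}\le\frac1{1-\bar t^2}.$$
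At $-t$, the function $\zeta/(1+\bar t\mu)$ has modulus $\delta/(1-\bar t^2)$. Let $J$ be the degree-$D$ Taylor polynomial of $1/(1+\bar t\mu)$, and put
$$F=\frac{\zeta J(\mu)}{[(1+su_\eta)(1+su_{-\eta})]^{D+1}} .$$
Given $\epsilon>0$, choose $D$ large and then $s>0$ small, both independently of η, so that
$$\|F\|_K\le(1-\bar t^2)^{-1/2}+\epsilon,\qquad|F(-t)|\ge\frac{\delta}{1-\bar t^2}-\epsilon .$$
Since $\mu=1-(u_\eta+u_{-\eta})/2$ and $\zeta=(u_{-\eta}-u_\eta)/(2\eta)$, we have $\|F\|_T\le C/\eta$. Inequality (4), with $\omega=1-\Delta$, now gives
$$(C/\eta)^\Delta\ge\delta(1-\bar t^2)^{-1/2}-O(\epsilon).$$
Take logarithms, let $\eta\to0$, and then let $\epsilon\to0$. This proves (a).

### S5.3 The case $\bar t\ge1$: upper bound on the loss

Let
$$\Psi(\tau)=\frac{\Gamma(1-\tau/2)}{\Gamma(1+\tau/2)},\qquad b=\frac{\delta\bar\omega^2\Psi(\bar\omega)}2 .$$
On $|\operatorname{Re}\tau|\le3/2$, the function $\Psi$ is holomorphic and zero-free, and Stirling's formula gives $|\Psi(\tau)|\asymp(1+|\tau|)^{-\operatorname{Re}\tau}$. Moreover,
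$$|\Psi|=1\ \text{ on }\operatorname{Re}\tau=0,\qquad|\Psi|=2/|\tau|\ \text{ on }\operatorname{Re}\tau=1 .$$
In case (b), put $a_*=(\log\Lambda)/\Lambda$. In case (c), define $a_*$ by $(2a_*)^{1-\bar\omega/2}=b\eta^{1-\bar\omega}$, so that $a_*\asymp\eta^{1-1/\bar t}$. In both cases $a_*\to0$ and $\eta/a_*\to0$, and the claim to be proved is
$$\Delta\sim(1-\bar\omega/2)\,a_*.\tag{S9}$$

*The curve.* Fix $\epsilon>0$ and $H\ge2$. Let $\psi$ be a zero-free holomorphic function on $0<\operatorname{Re}\tau<1$ such that $\log|\psi|$ is the bounded harmonic function with boundary values $0$ on the left edge and $\log(\min(|\tau|,H)/2)$ on the right edge. Then $1/2\le|\psi(\tau)|\le(H/2)^{\operatorname{Re}\tau}$. In case (c), the Poisson formula and monotone convergence give $|\psi(\bar\omega)|\to1/\Psi(\bar\omega)$ as $H\to\infty$.

Put $a=(1+\epsilon)a_*$ and $\tau_1=1-a/2+\epsilon a$. For a constant $|c_0|\le1$ chosen below, define
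$$\varphi(\tau)=c_0\Big(\frac\eta{\sqrt{2a}}\Big)^\tau\psi(\tau),\qquad\xi=\tau_1\tau+a\frac{1+\varphi^2}{1-\varphi^2},\qquad s=\frac{2a\varphi}{1-\varphi^2}.$$
Let $z(\tau)$ be the point of the plane with $u_{\pm\eta}=2/(\xi\pm s)$. For small η we have $|\varphi|<1$ in the strip. Hence
$$\xi\pm s=\tau_1\tau+a\,\frac{1\pm\varphi}{1\mp\varphi}$$
has positive real part, and $z$ is a holomorphic map of the strip into $T$.

*The right edge maps into $K$.* Direct computation gives
$$\frac2{u_w}=\frac{\xi^2-s^2}{\xi-ws/\eta},\qquad\frac\zeta{u_w}=\frac s{\eta(\xi-ws/\eta)}.$$
The modulus $|\varphi|$ extends continuously to the right edge, where
$$|\varphi|\le\frac{\eta\min(|\tau|,H)}{2\sqrt{2a}}=o(1).$$
So, in the limit at that edge, $\xi=\tau_1\tau+a+o(a)$ and $|s|=(2+o(1))a|\varphi|=o(a)$. The error terms are uniform along the edge. Therefore
$$\operatorname{Re}(2/u_w)-1=\frac a2+\epsilon a+o(a),\qquad|\zeta/u_w|^2\le\frac a2+o(a).$$
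For small η, (S8) shows that $z(\tau)\in K$ near every point of the right edge.

*The curve passes through $-t$.* That point has $\xi\pm s=2/(1+\bar t\pm\eta\delta)$. Equivalently, $\xi$ and $s$ take real values with
$$\xi=\bar\omega+O(\eta^2),\qquad s\sim-\eta\delta\bar\omega^2/2 .$$
Solve the definitions of $s$ and $\xi$ for $\varphi$ and $\tau$. This gives real numbers
$$\varphi^*\sim-\frac{\eta\delta\bar\omega^2}{4a}=o(1),\qquad\tau^*=\bar\omega-\big(1-\bar\omega/2+\epsilon\bar\omega+o(1)\big)a\in(0,1).$$
Choose $c_0$ so that $\varphi(\tau^*)=\varphi^*$. We must check that $|c_0|\le1$.

- In case (c), $a\Lambda\to0$, so $|c_0|\to(1+\epsilon)^{-(1-\bar\omega/2)}/\big(\Psi(\bar\omega)|\psi(\bar\omega)|\big)$. This is below $1$ for large $H$.
- In case (b), $|c_0|\le Ca^{-1/2}(\eta/\sqrt{2a})^{1-\tau^*}\le\Lambda^{1/2-(1+\epsilon)(1/2+\epsilon)+o(1)}\to0$.

The three-lines theorem applied to $F\circ z$ gives $\omega(t)\ge\tau^*$. Since $\epsilon$ was arbitrary, $\limsup\Delta/a_*\le1-\bar\omega/2$.

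### S5.4 The case $\bar t\ge1$: lower bound on the loss

*An entire substitute for $\Psi$.* Let $\chi_H$ be the probability density proportional to $(\sin(Hy)/y)^4$, and put
$$\Omega(\tau)=\int_{\mathbb R}\Psi(iy)\,\chi_H(-i\tau-y)\,dy .$$
This function is entire and is $O(e^{4H|\operatorname{Re}\tau|})$. For $|\operatorname{Re}\tau|<3/2$ it equals $\int\Psi(\tau-iy)\chi_H(y)\,dy$, because both expressions are holomorphic there and they agree on the imaginary axis.

Hence $|\Omega|\le1$ on that axis, and $\Omega(\bar\omega)\to\Psi(\bar\omega)$ as $H\to\infty$. On $\operatorname{Re}\tau=1$,
$$|\tau\Omega(\tau)|\le2B_H,\qquad B_H:=\int(1+|y|)\chi_H(y)\,dy=1+O(1/H).$$
The Phragmén–Lindelöf principle in half-planes extends these bounds to all $\tau$:
$$|\Omega(\tau)|\le e^{4H|\operatorname{Re}\tau|},\qquad|\tau\Omega(\tau)|\le2B_H\,e^{4H|\operatorname{Re}\tau-1|}.\tag{S10}$$

*The test function.* Fix a large $H$ and an integer $j\ge1$. Put $L=j/a_*$, so that $L\to\infty$ and $\eta L\to0$. Define
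$$E(u)=e^{-L\tau}\,\Omega(\tau)^j,\qquad\tau=2/u .$$
Once $L\ge4Hj$, (S10) gives $|E|\le1$ on $\operatorname{Re}u>0$. Let $F(z)$ be $(\eta/2)^j$ times the $j$th divided difference of $w\mapsto E(u_w(z))$ at the nodes $\eta\cos(l\pi/j)$, $l=0,\dots,j$.

The weights of this divided difference alternate in sign. Applying it to the degree-$j$ Chebyshev polynomial in $w/\eta$ shows that their absolute values sum to $2^{j-1}\eta^{-j}$. Hence $\|F\|_T\le1$. By the Hermite–Genocchi formula,
$$F(z)=\frac{(\eta/2)^j}{j!}\int(-\zeta)^jE^{(j)}(u_w)\,\pi_j(dw)\tag{S11}$$
for a probability measure $\pi_j$ on $[-\eta,\eta]$.

Since $d/du=-(\tau^2/2)\,d/d\tau$,
$$E^{(j)}(u)=(L\tau^2/2)^je^{-L\tau}\big(\Omega(\tau)^j+\mathrm{Rem}\big).$$
The remainder is a combination of the terms $\tau^{-i}(\Omega^j)^{(l)}(\tau)$ with $0\le i,l\le j$, and its coefficients are $O(1/L)$.

*Size on $K$.* Put $\tau=2/u_w$ and $y=\operatorname{Re}\tau-1$. By (S7), $y>0$ and $|\zeta|\le(2+o(1))\sqrt y/|\tau|$. By (S10) and Cauchy's estimate on discs of radius $1/2$, the remainder is $O(L^{-1}|\tau|^{-j}e^{4Hjy})$. Therefore
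$$|\zeta^jE^{(j)}(u_w)|\le(1+o(1))(2B_HL)^j\,y^{j/2}e^{-(L-4Hj)y}\,e^{-L}\le(1+o(1))B_H^j\Big(\frac{2jL}e\Big)^{j/2}e^{-L},$$
where the last step maximizes over $y$.

*Size at $-t$.* Here $\tau=\bar\omega+O(\eta)$. Since $\eta L\to0$, uniformly in $w$,
$$(-\zeta)^jE^{(j)}(u_w)=(1+o(1))\big(\delta L\bar\omega^2\Omega(\bar\omega)/2\big)^je^{-L\bar\omega}.$$

*Comparison.* Insert both estimates in (S11), take $j$th roots, and use $(j!)^{1/j}\sim j/e$. Given $\epsilon\in(0,1)$, we can fix $H$ and $j$ so large that, for all small η,
$$\|F\|_K^{1/j}\le(1+\epsilon)\,\eta\Big(\frac e{2a_*}\Big)^{1/2}e^{-1/a_*},\qquad|F(-t)|^{1/j}\ge(1-\epsilon)\,b\eta\,\frac e{2a_*}\,e^{-\bar\omega/a_*}.$$
Now apply (4) with $\omega=\bar\omega-\Delta\le\bar\omega$, and take logarithms:
$$\Delta\Big(\frac1{a_*}+\Lambda\Big)\ge\log\left[\frac{1-\epsilon}{1+\epsilon}\,b\eta^{1-\bar\omega}\Big(\frac e{2a_*}\Big)^{1-\bar\omega/2}\right].$$

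- In case (c), $\Lambda=o(1/a_*)$, and the right side is $1-\bar\omega/2-O(\epsilon)$.
- In case (b), $1/a_*=o(\Lambda)$, and the right side is $(\frac12+o(1))\log\Lambda$.

In both cases $\liminf\Delta/a_*\ge1-\bar\omega/2$. This proves (S9), and with it (b) and (c).

### S5.5 Shared variants

Suppose all $t_i>0$, and let $A$ be a proper subset of $\{1,\dots,d\}$. Then $t_A$ has mean less than $\bar t$. By parts (a)–(c) and Proposition 1, $\omega(t_A)$ tends to its own pooled exponent as $\eta\to0$.

If $\bar t>1$, that exponent exceeds $\bar\omega$, so $\omega_S(t)=\omega(t)$ for small η. If $\bar t=1$, part (a) gives $1-\omega(t_A)=O(1/\Lambda)$, which is negligible in (b). If $\bar t<1$, note that
$$\frac{\delta^2}{1-\bar t^2}=1+\frac{\sum_ip_it_i^2-1}{1-\bar t^2}.$$
Whenever this quantity exceeds $1$ at $t_A$, it is larger still at $t$. So the limit in (a) is unchanged. □
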